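# Measuring the MIL Trade-Off: Sharp Generalization Rates for Log-Sum-Exp Pooling of Locally Dependent Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-sum-exp (LSE) pooling with inverse temperature $\beta$ moves a Multiple Instance Learning (MIL) model from mean pooling to max pooling. Jafarinia et al. (NeurIPS 2025) argued that, for $n$ slides of $N$ locally dependent patches, the generalization gap changes regime when $\beta$ is of order $\log N$. We determine the worst-case gap up to universal constants for every $\beta$, $n$, $N$, dependence range $B$, pseudo-dimension $d$, and failure probability $\delta\le 1/16$. We assume binary labels, patch scores in $[0,1]$, a Lipschitz loss, and mutual independence of patches more than $B$ apart.

The gap is the sum of a label term of order $n^{-1/2}$, which the earlier bound omits, and a patch term. Let $m=N/(B+1)$. For fixed $\delta$ and $n\gtrsim d\log(eN)$, the patch term has order $\sqrt{d\,e^{\beta}/(\beta mn)}$ when $1\le\beta\le\log m$, and reaches $\sqrt{d\log(eN)/n}$ for large $\beta$. Our lower bound also applies to the excess risk of every learner that selects a scorer from the class, so empirical risk minimization is worst-case optimal among such learners at all temperatures. If distant patches are only pairwise independent, the total gap has the same rate once $n$ exceeds an explicit threshold.

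## 1 Introduction

A Whole Slide Image (WSI) is too large to be classified in one pass. In instance-level MIL, a trainable scorer assigns a value $q_i\in[0,1]$ to each of its $N$ patches, and a pooling function combines these values. A classical choice [2] is **LSE pooling**,

$$\mathsf{LSE}_\beta(q_1,\dots,q_N)=\frac1\beta\log\Big(\frac1N\sum_{i=1}^N e^{\beta q_i}\Big),$$

which tends to the mean as $\beta\to0$ and to the maximum as $\beta\to\infty$. Pathology datasets have few slides and many patches per slide, so it matters how far patches can substitute for slides.

Jafarinia et al. [1] studied this question under local dependence. Their main theorem states a gap of $\mathcal O((nN)^{-1/2}+n^{-1})$ when $\beta$ is far below a data-dependent multiple of $\log N$, and a possible gap of order $n^{-1/2}$ far above it. It does not quantify the dependence on $\beta$ or on the size of the model, and it does not cover the transition itself.

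The small-$\beta$ statement also needs a correction. Take one scorer with values in $[0,1/4]$, the absolute loss, and labels that are fair coins independent of the patches. The loss has variance at least $1/16$ for all $N$ and $\beta$, so the gap fluctuates at order $n^{-1/2}$. The variance estimate in [1, Lemma 4] leaves out the randomness of the label.

We show that the labels contribute one explicit term, proportional to the error in the empirical class frequency. What remains does benefit from averaging over patches, and we determine by how much. Our contributions, for bounded scores and Lipschitz losses, are:

- A **uniform generalization bound** under joint local dependence, valid at every temperature and sample size.
- A **matching lower bound**, in the worst case over scorer classes and distributions, for every learner that outputs a member of the class. No logarithmic factor separates the two bounds.
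- An extension to **pairwise local dependence**, the assumption as written in [1]. It has an additional lower-order term, and we show that some such term is necessary.
- The **temperature that minimizes**, up to constants, the ratio of the patch term to the signal of a lesion of given size, when the sample is large.

## 2 Related Work

### 2.1 Generalization in MIL

Besides [1], the closest work is that of Sabato and Tishby [3]. For arbitrarily dependent patches, they show that max pooling raises the pseudo-dimension from $d$ to at most $\mathcal O(d\log N)$, and that this increase can occur. The endpoint $\beta=\infty$, $B=N-1$ of our result is therefore essentially theirs. They also treat Lipschitz pooling functions, and Fujikawa and Sato [4] give norm-based bounds for max-pooling networks. These bounds do not improve as $N$ grows.

Independent instances are used by Blum and Kalai [5] for Boolean OR labels and by Li et al. [6] for label proportions. There the bag label is a prescribed function of the instance labels, whereas we allow any labelling mechanism.

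### 2.2 Losses with an Inner Exponential Average

Lee et al. [7] and Aminian et al. [8] bound the generalization error of the entropic risk, which is a single LSE over the training set. Hu et al. [9] analyze losses of inner sample averages, comparing them with the limit of infinitely many inner samples. Whiteley [10] shows that the generalization error of the InfoNCE loss stabilizes as the number of negative samples grows. We know of no earlier matching bounds in the temperature, the number of bags, and the bag size together.

### 2.3 Freezing Transitions

Sums of random exponentials become dominated by their largest terms at low temperature. This is classical for the random energy model [11, 12]. Levien and GrandPre [13] use it to describe gradient flow in a Gaussian MIL model. Our question concerns finite-sample error, uniformly over a class of scorers and over patch distributions.

## 3 Background: MIL Formulation

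A slide is a bag $X=(\boldsymbol x_1,\dots,\boldsymbol x_N)\in\mathcal X^N$ with a label $y\in\{0,1\}$. We observe $n$ i.i.d. labelled slides, and write $P$ and $P_n$ for population and sample averages.

Let $\mathcal Q$ be a class of scorers $q:\mathcal X\to[0,1]$ with pseudo-dimension at most $d$, where $d\ge1$. For example, ReLU networks with $w$ weights, $l$ layers, and a sigmoid output have $d=\mathcal O(wl\log w)$ [14]. The loss $\ell(y,a)$ is $1$-Lipschitz in each argument. Define

$$A_q(X)=\mathsf{LSE}_\beta\big(q(\boldsymbol x_1),\dots,q(\boldsymbol x_N)\big),\qquad \mathsf{GE}(q)=(P-P_n)\,\ell(y,A_q).$$

The *excess risk* of $q$ is $P\ell(y,A_q)-\inf_{q'\in\mathcal Q}P\ell(y,A_{q'})$. A learner, possibly randomized, is *proper* if its output lies in $\mathcal Q$.

Let $c_q=\beta^{-1}\log\mathbb E\big[N^{-1}\sum_i e^{\beta q(\boldsymbol x_i)}\big]$. Let $\pi$ and $\hat\pi$ be the population and sample frequencies of the label $1$. We split the gap into a **label term** and a **patch term**:

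$$\mathsf{GE}(q)=(\pi-\hat\pi)\big(\ell(1,c_q)-\ell(0,c_q)\big)+\underbrace{(P-P_n)\big[\ell(y,A_q)-\ell(y,c_q)\big]}_{\mathsf{GE}_{\rm pat}(q)}.\tag{1}$$

The label term is at most $|\pi-\hat\pi|$ in absolute value, however large $\mathcal Q$ is.

## 4 Our Results

Throughout, $C$, $c$, and the constants implicit in $\lesssim$ and $\asymp$ are universal. Let $0\le B\le N-1$ be the dependence range, $m=N/(B+1)$ the effective number of patches, $\beta\in(0,\infty)$, and $\delta\in(0,1/16]$. Set

$$\Lambda=1+\min\{\beta,\log N\},\qquad D=d\Lambda+\log(1/\delta),\qquad r=D/n,$$

$$s(z)=\frac2\beta\log\big(1+(e^{\beta/2}-1)\sqrt z\big),\qquad \sigma=s(1/m),\qquad 
\Psi(r)=\begin{cases}\sigma\sqrt r,& r\le1,\\ s(r/m),&1\le r\le m,\\ 1,& r\ge m.\end{cases}$$

The two theorems below are informal. Appendix A gives the formal statements and the proofs.

**Theorem 1 ((Informal) Sharp Effect of $\beta$ on Generalization).** *Suppose that patches more than $B$ apart are mutually independent. At confidence $1-\delta$, the worst-case value of $\sup_q|\mathsf{GE}_{\rm pat}(q)|$ has order $\Psi(r)$. The worst-case uniform gap, and the worst-case minimax excess risk of proper learners, both have order*

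$$\varepsilon^*=\min\Big\{1,\sqrt{\log(1/\delta)/n}\Big\}+\Psi(r).$$

For fixed $\delta$ and $n\ge D$, the patch term has the following orders.

| Temperature | Worst-case patch term |
|---|---|
| $\beta\le1$ | $\sqrt{d/(mn)}$ |
| $1\le\beta\le\log m$ | $\sqrt{d\,e^\beta/(\beta mn)}$ |
| $\beta\ge\max\{1,\log m\}$ | $\dfrac{1+\beta-\log m}{\beta}\sqrt{d\Lambda/n}$ |

For fixed $B$ and $d$, the rate $(nN)^{-1/2}$ therefore holds only for bounded $\beta$. At $\beta=\gamma\log N$ with $0<\gamma<1$, it becomes $(nN^{1-\gamma}\log N)^{-1/2}$. The table also locates the transition. As $m\to\infty$, the patch term is $o(\sqrt{d/n})$ if and only if $(\beta-\log m)_+=o(\sqrt{\log m})$.

**Theorem 2 ((Informal) Pairwise Local Dependence).** *If patches more than $B$ apart are only pairwise independent, the worst-case uniform gap still has order $\varepsilon^*$, provided that $n\ge D(1+\Lambda^{-1}\log m)^2/\sigma^2$.*

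These rates can be weighed against sensitivity. Suppose a lesion fills a fraction $\alpha\in[1/m,1/e]$ of a slide. For fixed $\delta$ and large $n$, the ratio of the worst-case patch term to the lesion's pooled score is minimized, up to constants, at $\beta=\log(1/\alpha)$ (Corollary 2).

## 5 Conclusion and Discussion

Raising $\beta$ has two costs. The fluctuation $\sigma$ of a pooled score grows from $m^{-1/2}$ to $1$, and the effective dimension $d\Lambda$ grows from $d$ to $d\log(eN)$. Together with the label term, these account for the whole worst-case gap under joint local dependence when $n\ge D$.

Our results have three limitations. They are worst-case, so a particular network or dataset may behave better, and our threshold does not adapt to the observed scores. Cross-entropy is covered only after clipping makes it Lipschitz. Finally, under pairwise independence we have not determined the rate for small $n$.

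## A Theoretical Analysis

We first state the dependence assumptions and collect some properties of the pooling function. Theorem 3 gives the upper bounds and Theorem 4 the lower bound. Corollary 1 combines them, and Section A.5 treats sensitivity. To avoid measurability questions we take $\mathcal Q$ to be countable. Pointwise separable classes, such as neural networks, follow by taking limits.

### A.1 Data Generation Model

**Assumption 1 (Pairwise Local Dependence [1]).** *The patches $\boldsymbol x_i$ and $\boldsymbol x_j$ are independent whenever $|i-j|>B$.*

**Assumption 2 (Joint Local Dependence).** *Every family of patches whose indices are pairwise more than $B$ apart is mutually independent.*

Assumption 2 implies Assumption 1, and holds for every $B$-dependent sequence in the usual sense. Neither assumption requires identically distributed patches or restricts the label.

Put $\kappa=B+1$, and call the residue classes of indices modulo $\kappa$ *groups*. The upper bounds use only independence within each group. They therefore also apply to two-dimensional grids that can be partitioned into $\kappa$ independent groups.

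Let $\mu$ be the average of the $N$ patch marginals. For a function $g$ on $\mathcal X$, write $\bar g(X)=N^{-1}\sum_i g(\boldsymbol x_i)$ and $W_g=\bar g-\mu(g)$.

### A.2 Properties of LSE Pooling

Let $b=e^\beta-1$, $h=e^{\beta/2}-1$, and $\varphi(z)=\beta^{-1}\log(1+bz)$. For each scorer define

$$u_q=(e^{\beta q}-1)/b\in[0,1],\qquad p_q=\mu(u_q),\qquad \xi_q=A_q-c_q.$$

Then $A_q=\varphi(\bar u_q)$ and $c_q=\varphi(p_q)$. Both $\varphi$ and $s$ are increasing and concave on $[0,\infty)$, vanish at $0$, and equal $1$ at $1$.

**Lemma 1.** *For $z,z'\in[0,1]$ and $a\ge1$:*

- *(a) $1+\beta^{-1}\log z\le\varphi(z)\le\min\{e^\beta z,\,s(z)\}$.*
- *(b) $s(z)\le2\varphi(z)$ if $z\ge e^{-\beta}$.*
- *(c) $|\varphi(z)-\varphi(z')|\le2s\big((\sqrt z-\sqrt{z'})^2\big)$.*
- *(d) $\sqrt z\le s(z)\le2h\sqrt z/\beta$ and $s(az)\le\sqrt a\,s(z)$. Hence $\Psi$ is nondecreasing, $\Psi(ar)\le\sqrt a\,\Psi(r)$, and $\sqrt{r/m}\le\Psi(r)\le\sigma\sqrt r$ for $r\le m$.*

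*Proof.* For (a), use $1+bz\ge e^\beta z$, $b/\beta\le e^\beta$, and $1+bz\le(1+h\sqrt z)^2$. The last inequality follows from $b=h^2+2h$.

For (b), note that $h\sqrt z\le he^{\beta/2}z\le bz$.

For (c), the function $t\mapsto\sqrt{1+bt^2}$ is at least $1$, and its derivative on $[0,1]$ is at most $b/\sqrt{1+b}\le2h$. So, for $z\ge z'$,

$$\sqrt{\frac{1+bz}{1+bz'}}\le1+2h(\sqrt z-\sqrt{z'})\le\big(1+h(\sqrt z-\sqrt{z'})\big)^2,$$

and we take logarithms.

Part (d) follows from the concavity of $t\mapsto s(t^2)$. □

Since $\log(1+z)\asymp z$ for $z\le1$ and $\log(1+z)\asymp1+\log z$ for $z\ge1$, we also have

$$\sigma\asymp\begin{cases}m^{-1/2},&\beta\le1,\\ e^{\beta/2}/(\beta\sqrt m),&1\le\beta\le\log m,\\ (1+\beta-\log m)/\beta,&\beta\ge\max\{1,\log m\}.\end{cases}\tag2$$

This gives the table in Section 4.

### A.3 Generalization Bounds

**Theorem 3 (Upper Bounds on the Patch Term).** *In the setting of Sections 3 and 4, each of the following holds with probability at least $1-\delta$.*

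*(i) Under Assumption 2,*

$$\sup_{q\in\mathcal Q}|\mathsf{GE}_{\rm pat}(q)|\le C\,\Psi(r).$$

*(ii) Under Assumption 1,*

$$\sup_{q\in\mathcal Q}|\mathsf{GE}_{\rm pat}(q)|\le C\sigma\sqrt{r+\frac{\log m}{n}}+Cr\Big(1+\frac{\log m}{\Lambda}\Big).$$

*Proof of Theorem 3.* We control a single scorer first and then chain over nets of $\mathcal Q$. The coarsest net already has radius $e^{-16\Lambda}$. It has entropy $\mathcal O(d\Lambda)$, and its small radius absorbs the factors $e^\beta$ that arise from differentiating $\varphi$.

We use Haussler's theorem [15]: a $[0,1]$-valued class of pseudo-dimension at most $d$ has $\eta$-packing number at most $e(d+1)(2e/\eta)^d$ in $L_1$ of any probability measure. For $\eta\le1$ it therefore contains an $\eta$-net of size at most $(41/\eta)^d$. This applies to $\mathcal Q$. It also applies to $\{u_q\}$, because an increasing transformation does not raise the pseudo-dimension.

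Say that a random variable $Y$ has *type* $(v,a)$ if $\mathbb E\cosh(\lambda Y)\le e^{v\lambda^2}$ for $|\lambda|\le1/a$. We use the following elementary facts.

- The property passes to any $Y'$ with $|Y'|\le|Y|$, and it implies $\mathbb EY^2\le2v$.
- By convexity, a sum of three variables of type $(v,a)$ has type $(9v,3a)$.
- If $|Y|\le2$, then $Y$ has type $(\mathbb EY^2,2)$.

The first lemma uses the standard splitting of a dependent sum into independent groups; see [16].

**Lemma 2 (One Slide).** *Let $|g|\le1$ and $H_q=m(\sqrt{\bar u_q}-\sqrt{p_q})^2$. Then*

$$|\xi_q|\le2s(H_q/m)\le2\sigma\max\{1,\sqrt{H_q}\}.\tag3$$

*(a) Under Assumption 1, $\mathbb EW_g^2\le\mu(g^2)/m$ and $\mathbb E\xi_q^2\le8\sigma^2$.*

*(b) Under Assumption 2, $W_g$ has type $(\mu(g^2)/m,\,1/m)$ and $\mathbb Ee^{H_q/2}\le3$. Moreover, $\xi_q$ has type $(C\sigma^2,\sigma)$ and $\mathbb E\xi_q^4\lesssim\sigma^4$.*

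*Proof.* Inequality (3) follows from Lemma 1(c) and (d).

(a) Variances add within a group. Cauchy–Schwarz over the groups gives $\mathrm{Var}(N\bar g)\le\kappa N\mu(g^2)$, which is the first claim. If $p_q>0$, then $H_q\le mW_{u_q}^2/p_q$, so $\mathbb EH_q\le1$. If $p_q=0$, then $H_q=0$ almost surely. Now apply (3).

(b) Let $S_1,\dots,S_\kappa$ be the sums of $g(\boldsymbol x_i)$ over the groups. Hölder's inequality gives

$$\mathbb Ee^{\lambda m\bar g}\le\prod_{k=1}^\kappa\big(\mathbb Ee^{\lambda S_k}\big)^{1/\kappa}=\prod_{i=1}^N\big(\mathbb Ee^{\lambda g(\boldsymbol x_i)}\big)^{1/\kappa}.$$

For $|\lambda|\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ yields $\mathbb Ee^{\lambda mW_g}\le e^{\lambda^2m\mu(g^2)}$. This proves the first claim.

For $g=u_q$, convexity yields $\mathbb Ee^{\lambda m\bar u_q}\le\exp(mp_q(e^\lambda-1))$ for all real $\lambda$. Apply Chernoff's bound to both tails and use $z\log(z/p)-z+p\ge(\sqrt z-\sqrt p)^2$. We obtain $\mathbb P(H_q\ge t)\le2e^{-t}$, and hence $\mathbb Ee^{H_q/2}\le3$. By (3), $\mathbb E\exp(\xi_q^2/(8\sigma^2))\le5$. So $\xi_q$ has sub-Gaussian norm $\mathcal O(\sigma)$, which gives the remaining claims. □

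The map $z\mapsto\ell(y,c_q+z)-\ell(y,c_q)$ varies with $q$, so the usual contraction inequality does not remove the loss. We instead use the $L_1$ representation familiar from the Wasserstein distance on the line [17]. To each labelled slide associate the function

$$\Phi_q(z,y')=\mathbf 1\{y=y'\}\big(\mathbf 1\{z<\xi_q\}-\mathbf 1\{z<0\}\big),\qquad (z,y')\in[-1,1]\times\{0,1\}.$$

Let $\|\cdot\|$ be the $L_1$ norm for the product of Lebesgue and counting measure. Then $\|\Phi_q\|=|\xi_q|$ and $\|\Phi_q-\Phi_{q'}\|=|\xi_q-\xi_{q'}|$. Integrating $\Phi_q$ against the derivative of $\ell(y',\cdot)$ at $c_q+z$, taken to be zero outside $[0,1]$, gives $\ell(y,A_q)-\ell(y,c_q)$. Therefore

$$|\mathsf{GE}_{\rm pat}(q)|\le\|(P-P_n)\Phi_q\|\le2.\tag4$$

Put $J=1$ in case (i) and $J=1+\log m$ in case (ii).

**Lemma 3 (One Increment).** *Let $(\xi,\Phi)=(\xi_q,\Phi_q)$, and let $(\xi',\Phi')$ be either $(\xi_{q'},\Phi_{q'})$ or $(0,0)$. If $\xi-\xi'$ has type $(v,a)$, then with probability at least $1-e^{-t}$,*

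$$\|(P-P_n)(\Phi-\Phi')\|\lesssim\sqrt{\frac{J\sigma\sqrt v}{n}}+\sqrt{\frac{vt}{n}}+\frac{at}{n}.$$

*Proof.* Write $Y=\Phi-\Phi'$, and let $\omega(z)$ be the probability that $z$ lies between $\xi$ and $\xi'$. Bound the mean absolute deviation of each coordinate by its standard deviation. For any positive weight $w$ on $[-1,1]$, this gives

$$\mathbb E\|(P-P_n)Y\|\le\frac2{\sqrt n}\int\sqrt\omega\le\frac2{\sqrt n}\Big(\int\omega w\Big)^{1/2}\Big(\int\frac1w\Big)^{1/2}.$$

Take $w(z)=(\sigma+|z|)^2/\sigma$ in case (i) and $w(z)=\sigma+|z|$ in case (ii). Since $\sigma\ge m^{-1/2}$, we have $\int1/w\lesssim J$. By Cauchy–Schwarz and the moment bounds of Lemma 2,

$$\int\omega w\le\mathbb E\big[|\xi-\xi'|\,(w(\xi)+w(\xi'))\big]\lesssim\sigma\sqrt v.$$

This gives the first term.

For the deviation from the mean we use Yurinskii's martingale argument [18]. The Doob martingale differences $M_j$ of $\|\sum_j(Y_j-PY)\|$ satisfy $|M_j|\le\|Y_j\|+\mathbb E\|Y\|$. Let $\psi(z)=e^z-1-z$. This function is convex and satisfies $\psi(z)\le\psi(|z|)\le2(\cosh z-1)$. For $0\le\lambda\le1/(2a)$,

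$$\mathbb E\big[e^{\lambda M_j}\mid Y_1,\dots,Y_{j-1}\big]\le1+\mathbb E\psi(2\lambda\|Y\|)\le1+2(e^{4v\lambda^2}-1)\le e^{8v\lambda^2}.$$

Chernoff's bound gives the other two terms. □

The last lemma controls what remains after the finest net. It is a relative deviation bound, proved by offset symmetrization as in [19].

**Lemma 4 (Functions with Small Mean).** *Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that, in $L_1$ of every finitely supported probability measure, $\mathcal F$ has an $\eta$-cover by at most $e^V$ functions with values in $[0,1]$. Each of the following holds with probability at least $1-e^{-t}$.*

*(a) If $\mathcal F$ consists of functions of a slide with $Pf\le\eta$, then $\sup_fP_nf\le9\eta+2(V+t)/n$.*

*(b) If $\mathcal F$ consists of functions of a patch with $\mu(f)\le\eta$, and Assumption 2 holds, then $\sup_fP_n\bar f\le9\eta+2(V+t)/(nm)$.*

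*Proof.* For independent $Z_1,\dots,Z_M$, we claim that

$$\mathbb E\exp\Big(\tfrac12\sup_f\sum_{i=1}^M\big(f(Z_i)-3\mathbb Ef(Z_i)\big)\Big)\le e^{V+3M\eta}.\tag5$$

By Jensen's inequality we may replace $\mathbb Ef(Z_i)$ with $f(Z_i')$, where $Z'$ is an independent copy of $Z$. Write $f_i=f(Z_i)$ and $f'_i=f(Z_i')$. Swapping each pair at random turns the summand into $2\epsilon_i(f_i-f_i')-(f_i+f_i')$, with independent uniform signs $\epsilon_i$.

Condition on the $2M$ points and replace $f$ by its nearest element in a cover for their empirical measure. This changes the sum by at most $6M\eta$. For each element of the cover,

$$\mathbb E_{\epsilon_i}\,e^{\epsilon_i(f_i-f_i')-(f_i+f_i')/2}\le e^{(f_i-f_i')^2/2-(f_i+f_i')/2}\le1.$$

Summing over the cover proves (5). Part (a) follows from Markov's inequality.

For (b), apply (5) to each group, collected over all $n$ slides, and combine the $\kappa$ bounds by Hölder's inequality. The group sizes sum to $nN=\kappa nm$, so

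$$\mathbb E\exp\Big(\tfrac{nm}2\sup_f\big(P_n\bar f-3\mu(f)\big)\Big)\le e^{V+3nm\eta}.$$

Markov's inequality again completes the proof. □

**Analysis for large $\beta$.** Suppose $\beta>2\log m+2$. Then

$$\sigma\ge\frac2\beta\log\frac{e^{\beta/2}}{\sqrt m}\ge\frac12,$$

so by (4) it suffices to prove a bound of $C\sqrt r$. This needs no independence between patches, and is a covering argument in the spirit of [3].

On $[0,1]^N$, each partial derivative of $\mathsf{LSE}_\beta$ lies between $0$ and $\min\{1,e^\beta/N\}$. Hence $|A_q-A_{q'}|\le e^\Lambda\,\overline{|q-q'|}$. A measure on slides induces a measure on patches by choosing a uniform index. By Haussler's theorem, the $[-1,1]$-valued class $\{\ell(y,A_q)-\ell(y,0)\}$ therefore has $L_2$ covering numbers at most $(41e^\Lambda/\eta^2)^d$, for $\eta\le1$, under every measure.

Symmetrization, Dudley's entropy integral, and the bounded differences inequality [20, Chapters 2, 4 and 5] bound its uniform deviation by $C\sqrt r$ with probability at least $1-\delta/2$. Also,

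$$\big|(P-P_n)[\ell(y,c_q)-\ell(y,0)]\big|\le2|\pi-\hat\pi|\lesssim\sqrt r$$

for all $q$ with probability at least $1-\delta/2$, by Hoeffding's inequality. Subtracting proves both parts of the theorem in this range.

**Analysis for small and critical $\beta$.** Suppose $\beta\le2\log m+2$, so that $\beta\le2\Lambda$. By (4) we may assume $r\le m$ in case (i) and $r\le1$ in case (ii). Put

$$\tau=r/m,\qquad\eta_k=\exp(-16\cdot2^k\Lambda),$$

and let $K\ge0$ be the least integer with $\eta_K\le\tau^2$. We record that

$$e^\beta\le\eta_k^{-1/8}\ \text{ for all }k,\qquad e^\beta\eta_K\le\tau,\qquad\max\{\sqrt\tau,\ \sigma/\sqrt n\}\le\Psi(r).\tag6$$

The last inequality uses Lemma 1(d) and $r\ge1/n$. If $K\ge1$, then $\eta_{K-1}>\tau^2$, which gives

$$2^K\le\Lambda^{-1}\log(1/\tau),\qquad e^\beta2^K\tau\le\tau^{3/4}\log(1/\tau)\lesssim\sqrt\tau.\tag7$$

For $0\le k\le K$, choose an $\eta_k$-net $T_k\subseteq\mathcal Q$ for the distance $\mu(|u_q-u_{q'}|)$, with $\log|T_k|\le20\cdot2^kD$. For $k\ge1$, link each element of $T_k$ to a nearest element of $T_{k-1}$. Every $\Phi_q$ is then the sum of a term from $T_0$, one increment from each level $1,\dots,K$, and a remainder.

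We use the confidence parameter $t_k=25\cdot2^kD$ for each element of $T_k$, and $t=5D$ in at most two applications of Lemma 4. The total failure probability is at most $4e^{-5D}\le\delta$.

*Step 1: the first net.* Let $q\in T_0$. In case (i) with $r\le1$, Lemmas 2(b) and 3 give $\|(P-P_n)\Phi_q\|\lesssim\sigma\sqrt r$.

In case (i) with $r>1$, Chernoff's bound gives $P_nH_q\le2\log3+2t_0/n\lesssim r$. By (3) and the concavity of $s$,

$$\|(P-P_n)\Phi_q\|\le P|\xi_q|+P_n|\xi_q|\le3\sigma+2s(P_nH_q/m)\lesssim\Psi(r).$$

In case (ii), $\xi_q$ has type $(8\sigma^2,2)$, and Lemma 3 gives the bound $C(\sigma\sqrt{r+J/n}+r)$.

*Step 2: the increments.* This step is empty if $K=0$. Let $q\in T_k$ be linked to $q'\in T_{k-1}$, and write $\eta=\eta_{k-1}$. We have $\xi_q=\varphi(p_q+W_{u_q})-\varphi(p_q)$, while $|\varphi'|\le e^\beta$ and $|\varphi''|\le e^{2\beta}$ on $[0,1]$. Differentiating along the segment from $(p_{q'},W_{u_{q'}})$ to $(p_q,W_{u_q})$ gives

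$$|\xi_q-\xi_{q'}|\le e^\beta|W_{u_q-u_{q'}}|+e^{2\beta}\eta\,\big(|W_{u_q}|+|W_{u_{q'}}|\big).$$

Since $\mu((u_q-u_{q'})^2)\le\eta$, Lemma 2 and (6) show that $\xi_q-\xi_{q'}$ has type $(C\eta^{1/2}/m,\,a)$. Here $a=Ce^\beta/m$ in case (i) and $a=2$ in case (ii). By Lemma 3 and $m^{-1/2}\le\sigma$, the increments along any chain contribute at most

$$C\sum_{k=1}^K\Big(\eta_{k-1}^{1/8}\,\sigma\sqrt{J/n}+\eta_{k-1}^{1/4}\,2^{k/2}\sqrt\tau+a2^kr\Big)\lesssim\sigma\sqrt{J/n}+\sqrt\tau+a2^Kr.$$

In case (i) this is $\mathcal O(\Psi(r))$, by (6) and (7).

*Step 3: the remainder.* Let

$$\mathcal G=\big\{|u_q-u_{q'}|:\ q,q'\in\mathcal Q,\ \mu(|u_q-u_{q'}|)\le\eta_K\big\}.$$

Under every measure, this class has an $\eta_K$-cover of log-size at most $2d\log(82/\eta_K)\lesssim2^KD$. Given $q$, take a nearest $q'\in T_K$ and put $g=|u_q-u_{q'}|\in\mathcal G$. Subadditivity of $\varphi$ gives $|\xi_q-\xi_{q'}|\le\varphi(\bar g)+\varphi(\eta_K)$. By Lemma 1(a) and (6),

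$$\|(P-P_n)(\Phi_q-\Phi_{q'})\|\le(P+P_n)|\xi_q-\xi_{q'}|\le P_n\varphi(\bar g)+3\tau.$$

It remains to bound $P_n\varphi(\bar g)$ uniformly over $\mathcal G$. In case (i), Lemma 4(b) gives $P_n\bar g\lesssim2^K\tau$, and there are three possibilities.

- If $K\ge1$, then $P_n\varphi(\bar g)\lesssim e^\beta2^K\tau\lesssim\Psi(r)$ by (7).
- If $K=0$ and $r\ge1$, then Jensen's inequality and Lemma 1(a) give $P_n\varphi(\bar g)\lesssim\varphi(\tau)\le s(\tau)=\Psi(r)$.
- If $K=0$ and $r<1$, then $r\ge\tau\ge e^{-8\Lambda}$ and $m\le e^{8\Lambda}$. Hence $e^\beta/\sigma\le e^{6\Lambda}$. Put $f_g=\min\{1,e^\beta\bar g/\sigma\}$. We have $\varphi(1/m)\le\sigma$. Treating $\bar g\le1/m$ and $\bar g>1/m$ separately, and using concavity in the second case, gives
 $$\varphi(\bar g)\le\sigma f_g+\sigma m\bar g.$$
 The class $\{f_g\}$ satisfies Lemma 4(a) with $\eta=e^{6\Lambda}\eta_0=e^{-10\Lambda}\le r$ and $V\lesssim D$. So $P_nf_g\lesssim r$, and $P_n\varphi(\bar g)\lesssim\sigma r\le\Psi(r)$.

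This proves (i).

In case (ii), apply Lemma 4(a) to $\{\varphi(\bar g):g\in\mathcal G\}$ with $\eta=e^\beta\eta_K\le\tau$. It gives $P_n\varphi(\bar g)\lesssim2^Kr$. The three steps together contribute at most $C(\sigma\sqrt{r+J/n}+2^Kr)$. By (7), $2^Kr\le r+r\Lambda^{-1}\log(m/r)$. If $r\ge m^{-2}$, then $\log(m/r)\le3\log m$. Otherwise,

$$r\log(m/r)\lesssim r^{3/4}\le\sqrt{r/m}\le\sigma\sqrt r.$$

This proves (ii). □

**Remark 1 (The two assumptions differ).** Part (i) fails under Assumption 1. Take a prime $Q\ge2nN$ and let $\boldsymbol x_i=(i,\,a_0+a_1i)\in\mathbb F_Q^2$, with $a_0,a_1$ independent and uniform. These patches are pairwise independent.

Let $\mathcal Q$ consist of the indicators of lines. Two lines share at most one point, so $d\le2$. With labels $0$ and the absolute loss, a line containing the first training slide has empirical risk at least $1/n$ and population risk at most $N/Q$. Thus $\sup_q|\mathsf{GE}_{\rm pat}(q)|\ge1/(2n)$. For $\beta\le1$, fixed $\delta$, and $N\gg n$, this is much larger than $\Psi(r)\asymp(nN)^{-1/2}$.

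**Remark 2 (Dependence through the label).** Suppose Assumption 2 holds only conditionally on $y$. Condition on the training labels and apply part (i) within each class. A class with sample frequency $w$ contributes at most $Cw\Psi(r/w)\le C\Psi(r)$. Thus, with probability at least $1-\delta$ and uniformly in $q$, we have $\mathsf{GE}(q)=(\pi-\hat\pi)(R_1(q)-R_0(q))+\mathcal O(\Psi(r))$, where $R_y$ is the class-conditional risk.

### A.4 Lower Bounds

**Theorem 4 (Optimality at Every Temperature).** *Let $\ell(y,a)=|y-a|$. For every $n,N,B,\beta,d$ and $\delta\le1/16$, there is a class $\mathcal Q$ of pseudo-dimension at most $d$ with the following property. For every proper learner there is a distribution, satisfying Assumption 2 and having $y\equiv0$, under which the learner's excess risk is at least $c\,\Psi(r)$ with probability at least $\delta$.*

*In particular, for some such distribution, $\sup_q|\mathsf{GE}_{\rm pat}(q)|\ge c\,\Psi(r)/2$ with probability at least $\delta$.*

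*Proof of Theorem 4.* The last claim follows from the first. The label term vanishes when $y\equiv0$, and empirical risk minimization has excess risk at most $2\sup_q|\mathsf{GE}(q)|$.

**Construction.** We use a class that makes one choice in each of several rows, similar to the class in [3, Theorem 7]. If $d\Lambda\ge D/2$, put $d'=d$ and $L=\lceil256e^{(\Lambda-1)/4}\rceil$. Otherwise put $d'=1$ and $L=2$.

Let $\mathcal X$ consist of the cells $[d']\times[L]$ and a null point. For $\theta\in[L]^{d'}$, let $q_\theta$ be the indicator of the cells $(k,\theta_k)$, $k\in[d']$. A shattered set cannot contain the null point or two cells from one row. So the pseudo-dimension is at most $d'$.

We will choose an integer $M\in[m,N]$ and numbers $p,\varepsilon\in(0,1]$ such that

$$p\le e^{-(\Lambda-1)/4}/514,\qquad Mp\,\varepsilon^2\le r/256.\tag8$$

The first condition ensures that $Lp\le1/2$.

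Under the distribution $P_\theta$, draw $M$ independent *units*. A unit equals $(k,\theta_k)$ with probability $(1-\varepsilon)p/d'$ for each $k$, equals each other cell with probability $p/d'$, and is null otherwise. Copy each unit into $\lfloor N/M\rfloor\le B+1$ consecutive patches, and make the remaining patches null. Assumption 2 holds, and each unit fills a fraction $\rho\in[1/(2M),1/M]$ of the slide.

Define the increasing function $F(z)=\mathbb E\varphi(\rho\,\mathrm{Bin}(M,z))$. If $\theta'$ agrees with $\theta$ on a fraction $w$ of the rows, then $q_{\theta'}$ has risk $F((1-w\varepsilon)p)$ under $P_\theta$. An output that is wrong on at least half of the rows therefore has excess risk at least

$$G=F((1-\varepsilon/2)p)-F((1-\varepsilon)p).$$

**Lemma 5.** *Under (8), for every learner there is a $\theta$ under which it is wrong on at least half of the rows with probability at least $\delta$.*

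*Proof.* We use the standard inequalities of Fano and Le Cam [21, Chapter 2].

Suppose first that $d\Lambda\ge D/2$, so that $d\log L\ge D/8$. Let the reference distribution be the one with $\varepsilon=0$. The $\chi^2$ divergence of one unit from the reference is at most $\varepsilon^2p+2\varepsilon^2p^2\le2\varepsilon^2p$. The whole sample thus satisfies

$$\mathrm{KL}\le2nMp\,\varepsilon^2\le(d\log L)/16.$$

Draw $\theta$ uniformly. Under the reference distribution, the output is correct on more than half of the rows with probability at most $2^dL^{-d/2}\le L^{-d/4}$. By Fano's inequality, the corresponding probability under $P_\theta$, averaged over $\theta$, is at most

$$\frac{\mathrm{KL}+\log2}{(d/4)\log L}\le\frac14+\frac12.$$

So for some $\theta$ the learner fails with probability at least $1/4$.

In the other case, $\log(1/\delta)>D/2$ and there are two hypotheses. Their Hellinger affinity per unit is $1-p(1-\sqrt{1-\varepsilon})^2\ge e^{-2p\varepsilon^2}$. By Le Cam's inequality, under one of them the error probability is at least a quarter of the squared affinity of the whole sample. This is at least $\frac14e^{-4nMp\varepsilon^2}\ge\frac14\sqrt\delta\ge\delta$. □

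**Lemma 6.** *The following bounds hold.*

- *(a) $G\ge\frac14\varepsilon p\,\varphi'(p+1/M)$.*
- *(b) If $Mp\le1/2$, then $G\ge\frac18\varepsilon Mp\,\varphi(1/M)$.*
- *(c) If $\varepsilon=1$, then $G\gtrsim\min\{1,Mp\}\,\varphi(p)$.*

*Proof.* For $z\le p$ and $Z\sim\mathrm{Bin}(M-1,z)$,

$$F'(z)=M\,\mathbb E\big[\varphi(\rho(Z+1))-\varphi(\rho Z)\big].$$

Since $\varphi'$ is decreasing and convex, this is at least $M\rho\,\varphi'(\rho(Mp+1))\ge\frac12\varphi'(p+1/M)$. If $Mp\le1/2$, it is also at least $M\,\mathbb P(Z=0)\varphi(\rho)\ge\frac14M\varphi(1/M)$. Integrating over an interval of length $\varepsilon p/2$ proves (a) and (b).

For (c), we have $G=F(p/2)$. By the Paley–Zygmund inequality, $\mathrm{Bin}(M,p/2)\ge Mp/4$ with probability at least $c\min\{1,Mp\}$. On this event the pooled score is at least $\varphi(p/8)\ge\varphi(p)/8$. □

It remains to satisfy (8) with $G\gtrsim\Psi(r)$. We may replace $r$ by $\min\{r,m\}$, since this preserves $\Psi(r)$ and only strengthens (8). Write $\tau=r/m$.

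**Analysis for large $\beta$.** If $\beta>2\log m+2$, take

$$M=\big\lceil\max\{m,e^{(\Lambda-1)/4}\}\big\rceil,\qquad p=\frac1{1000M},\qquad\varepsilon=\min\{1,\sqrt r\}.$$

Then $M\le N$ and (8) holds. Since $M\le2e^{\beta/2}$ and $\beta>2$, Lemma 1(a) gives $\varphi(1/M)\ge(1-\log2)/2$. By Lemma 6(b), $G\gtrsim\min\{1,\sqrt r\}\ge\Psi(r)$.

**Analysis for small and critical $\beta$.** If $\beta\le2\log m+2$, take $M=\lceil m\rceil\le2m$ and put $p_*=\max\{e^{-\beta},1/m\}$. We have $1/m\le e^{1/2}e^{-\beta/4}$ and $\Lambda-1\le\beta$, so each choice below satisfies (8).

If $\tau\le p_*$, take $p=p_*/1000$ and $\varepsilon=\sqrt{\tau/p_*}$.

- When $e^\beta\le m$, we have $p_*=e^{-\beta}$ and $\varphi'(p+1/M)\ge b/(3\beta)$. Lemmas 6(a) and 1(d) give
 $$G\gtrsim\sqrt\tau\,be^{-\beta/2}/\beta\ge\sqrt\tau\,h/\beta\ge\Psi(r)/2.$$
- When $e^\beta>m$, we have $p_*=1/m$, $r\le1$, and $\varepsilon=\sqrt r$. Lemmas 6(b) and 1(b) give
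 $$G\gtrsim\sqrt r\,\varphi(1/m)\ge\sigma\sqrt r/2=\Psi(r)/2.$$

If $\tau>p_*$, then $r>1$ and $\tau>e^{-\beta}$. Take $\varepsilon=1$ and $p=\min\{\tau,e^{-\beta/4}\}/1000$, so that $Mp\gtrsim1$. By Lemma 1(a), $\varphi(e^{-\beta/4})\ge3/4$. Lemmas 6(c) and 1(b) now give

$$G\gtrsim\varphi(\tau)\ge s(\tau)/2=\Psi(r)/2.$$

This covers all cases. □

**Corollary 1 (Sharp Rate for the Total Gap).** *Let $\varepsilon^*=\min\{1,\sqrt{\log(1/\delta)/n}\}+\Psi(r)$.*

*(a) Suppose that Assumption 2 holds, or that Assumption 1 holds and $n\ge D(1+\Lambda^{-1}\log m)^2/\sigma^2$. With probability at least $1-\delta$, we have $\sup_q|\mathsf{GE}(q)|\le C\varepsilon^*$, and every empirical risk minimizer has excess risk at most $2C\varepsilon^*$.*

*(b) For the absolute loss and all parameter values, there is a class of pseudo-dimension at most $d$ on which every proper learner has excess risk at least $c\varepsilon^*$ with probability at least $\delta$, under some distribution satisfying Assumption 2. Under some such distribution, $\sup_q|\mathsf{GE}(q)|\ge c\varepsilon^*/2$ with probability at least $\delta$.*

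*Proof.* (a) Combine (1), Hoeffding's inequality, and Theorem 3, using failure probability $\delta/2$ in each. This settles the case of Assumption 2.

Under Assumption 1, the condition on $n$ gives $r\le1$ and $r(1+\Lambda^{-1}\log m)\le\sigma\sqrt r$. It remains to absorb the term $\sigma\sqrt{(\log m)/n}$. If $\beta\ge\frac12\log m$, then $\log m\le2\Lambda$ and the term is $\mathcal O(\sigma\sqrt r)$. Otherwise Lemma 1(d) gives $\sigma\le e^{\beta/2}/\sqrt m\le m^{-1/4}$, and the term is $\mathcal O(n^{-1/2})$.

(b) Theorem 4 applies when $\Psi(r)\ge\varepsilon^*/2$. Otherwise, use deterministic patches and the two constant scorers $0$ and $1$. Let $\pi=(1\pm\varepsilon)/2$, where $\varepsilon=\frac12\min\{1,\sqrt{\log(1/\delta)/n}\}$. Choosing the wrong scorer costs $\varepsilon$. By Le Cam's inequality, for one of the two signs this happens with probability at least $\frac14(1-\varepsilon^2)^n\ge\frac14\sqrt\delta\ge\delta$. The statement about the gap follows by applying this to empirical risk minimization. □

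### A.5 Sensitivity Analysis

Suppose a scorer equals $1$ on a lesion that fills a fraction $\alpha$ of a slide, and $0$ on normal tissue. The pooled score is then $\varphi(\alpha)$ on that slide and $0$ on a normal one. For fixed $\delta$ and $n\ge D$, the squared ratio of the worst-case patch term to this separation has order $d\,\Gamma(\beta)/n$, where

$$\Gamma(\beta)=\Lambda\sigma^2/\varphi(\alpha)^2.$$

The limits of $\Gamma$ are $1/(m\alpha^2)$ for mean pooling and $1+\log N$ for max pooling.

**Corollary 2 (Temperature for a Given Lesion Size).** *Let $1/m\le\alpha\le1/e$ and $\beta^*=\log(1/\alpha)$. Then*

$$\inf_{\beta>0}\Gamma(\beta)\asymp\Gamma(\beta^*)\asymp\frac{\log(1/\alpha)}{m\alpha}.$$

*Proof.* We have $\varphi(\alpha)\asymp\alpha e^\beta/(1+\beta)$ for $\beta\le\beta^*$, and $\varphi(\alpha)\asymp(1+\beta-\beta^*)/\beta$ for $\beta\ge\beta^*$. We combine these estimates with (2).

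For $\beta\le\beta^*$, we get $\Gamma(\beta)\asymp(1+\beta)e^{-\beta}/(m\alpha^2)$. This expression decreases in $\beta$ and has the claimed order at $\beta^*$.

For $\beta^*\le\beta\le\log m$,

$$\Gamma(\beta)\asymp\frac{\beta}{m\alpha}\cdot\frac{e^{\beta-\beta^*}}{(1+\beta-\beta^*)^2}\gtrsim\frac{\beta^*}{m\alpha}.$$

For $\beta\ge\log m$,

$$\Gamma(\beta)\asymp\Lambda\Big(\frac{1+\beta-\log m}{1+\beta-\beta^*}\Big)^2\ge\frac{\beta^*}{(1+\log(m\alpha))^2}\gtrsim\frac{\beta^*}{m\alpha}.\qquad\square$$
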